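# Rate-Optimal Kriging from a Rank One Covariance Estimate using Multi-resolution Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Nandy, Lim and Maiti estimate a non-stationary spatial covariance matrix from one realization, by placing a group LASSO penalty on the rows of a Cholesky factor indexed by multi-resolution knots. We ask how well kriging with this estimate predicts. The estimate always has rank at most one, so it does not recover the covariance. Its kriging predictor is nevertheless rate optimal. When the regularization parameter is a fixed large multiple of $\sqrt n$, the mean squared error at $n$ arbitrary sites in dimension $d$ is $O(n^{-2\nu/(2\nu+d)})$, simultaneously for every smoothness $0<\nu\le d$ and with no logarithmic factor. A parameter of larger order loses this rate, and one of smaller order loses consistency. For Matérn fields with $\nu<d$ on a lattice, and suitable basis functions, the error is within a constant factor of kriging with the true covariance. The main tool is an entropy bound for multi-resolution bases that holds for every distribution of the sites. It also shows that the unit ball of the Besov space $B^{d/p}_{p,1}(\mathbb R^d)$ is a universal Donsker class exactly when $p<2$, which answers a question of Nickl (2006).

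**Keywords.** Fixed rank kriging; Cholesky decomposition; Group LASSO; Adaptive prediction; Uniform entropy.

## 1 Introduction

The best linear unbiased predictor (BLUP) of a spatial process depends on its covariance. In practice the covariance is estimated and plugged in, often from the same single realization that is to be predicted. An estimator can therefore be judged by its distance from the true covariance, or by the predictions it produces.

Fixed rank kriging (FRK), due to Cressie and Johannesson (2008), expands the process in basis functions at several resolutions and leaves the covariance of the coefficients unstructured. Nychka *et al.* (2015) use many more basis functions, with a parametric covariance. Nandy, Lim and Maiti (Technical Report RM 710, henceforth NLM) keep the covariance unstructured, allow about $n$ basis functions, and select knots by penalizing the rows of the Cholesky factor.

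NLM state that their estimate of this factor is consistent. Their Lemma 7, however, bounds the smallest eigenvalue of $XX'/n$ away from zero, and this matrix has rank one. The closed form in Tzeng and Huang (2015, Theorem 2) shows that the unpenalized estimate from one realization has rank at most one. We show that the same is true with the penalty.

This leaves open whether the method is good for kriging, which was its motivation. We prove that it is. The plug-in predictor is a least squares fit with a penalty of order $\|b\|_1^{2/3}$ on the basis coefficients. For multi-resolution basis functions of equal height, $2/3$ is the exponent needed to balance the noise, in every dimension. Consequently the method adjusts itself to the smoothness and the size of the field. We know of no earlier bound on the prediction error of FRK with an unstructured covariance estimated from one realization.

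Several ideas come from elsewhere. Van de Geer (2001) showed that raising a roughness penalty to a fractional power, chosen from an entropy bound, gives an adaptive estimator. Hoff (2017) obtained fractional penalties from product parametrizations. Donoho and Johnstone (1998) found the nonlinear rate $n^{-2/3}$ and the linear rate $n^{-1/2}$ for sums of bumps with summable heights on the line. Gaussian priors with a random bandwidth also adapt to smoothness, up to logarithms (van der Vaart and van Zanten, 2009).

The missing ingredient is an entropy bound at irregular sites. For $d=1$ one can use bounded variation, as in Mammen and van de Geer (1997). For $d>1$, the results we know for arbitrary sites concern Besov spaces $B^s_{p,q}$ with $s>d/p$ (Nickl and Pötscher, 2007; Liautaud *et al.*, 2025). The NLM penalty corresponds to the limiting case $s=d/p$, where the unit ball is not compact in the supremum norm. Nickl (2006, Section 3.2) asked whether these limiting balls are Donsker classes for $d>1$, and we are not aware of a published answer. We obtain their exact uniform entropy order by counting dyadic cubes, in the spirit of Birman and Solomyak (1967).

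Section 2 describes the estimator and identifies its predictor. Section 3 states the risk bounds. Section 4 explains how to find the global minimizer, and Section 5 discusses limitations. Assumptions and proofs are in the appendices.

## 2 Group Lasso for kriging with multi-resolution knots

Let $\mathcal S=[0,1)^d$. At sites $s_1,\dots,s_n\in\mathcal S$ we observe
$$X_i=Y(s_i)+\epsilon_i,$$
where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the process $Y$. We identify a function with its vector of values at the sites. The Euclidean norm is $\|\cdot\|$, and $\|f\|_n^2=\|f\|^2/n$. The letters $c,C$ denote positive constants that never depend on $n$, on the sites, or on the number of resolutions.

The knots of resolution $k$ are the centers of the dyadic cubes of side $2^{-k}$, and the basis functions are
$$R_{kj}(s)=K\big(2^ks-j-\tfrac12\mathbf 1\big),\qquad k\ge0,\ j\in\mathbb Z^d .$$
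The usual kernel is the bisquare $K(x)=(1-\|x\|^2/a^2)_+^2$, with aperture $a=1.5$. Let $R$ be the $n\times L$ matrix whose columns are those $R_{kj}$, $k\le J$, that are nonzero at some site. Let $R(s)$ be the vector of the same functions at $s$.

For a lower triangular $L\times L$ matrix $\Phi$ with rows $\varphi_l$, put $\Xi=\varsigma^2I+R\Phi\Phi'R'$. The criterion in equation (8) of NLM is
$$Q_n(\Phi,\varsigma)=X'\Xi^{-1}X+\log\det\Xi+\tau\sum_{l=1}^L\|\varphi_l\|,\qquad\tau>0. \tag{1}$$
Let $(\hat\Phi,\hat\sigma)$ be a global minimizer, with $\varsigma$ in a fixed interval $[\sigma_0,\sigma_1]\subset(0,\infty)$. One exists because $Q_n$ is continuous and coercive. NLM also confine the entries of $\Phi$ to a bounded set, and we omit that restriction. With $\hat\Omega=\hat\Phi\hat\Phi'$, the plug-in kriging predictor is
$$\hat Y(s)=R(s)'\hat b,\qquad \hat b=\hat\Omega R'\hat\Xi^{-1}X .$$
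Define
$$P_\varsigma(b)=\inf_{u>0}\left\{u^2+\frac{\tau\|b\|_1}{u}+\log\Big(1+\frac{\|Rb\|^2}{\varsigma^2u^2}\Big)\right\}. \tag{2}$$

**Theorem 1 (Structure of the estimator).**

*(a) Every local minimizer of (1) has $\operatorname{rank}(\Phi\Phi')\le1$.*

*(b) The vector $\hat b$ minimizes $\|X-Rb\|^2+\hat\sigma^2P_{\hat\sigma}(b)$.*

*(c) If $|K|\le1$ and $\tau\ge\sqrt n/\sigma_0$, then for all $b$ and all $\varsigma\ge\sigma_0$,*
$$(\tau\|b\|_1)^{2/3}\le P_\varsigma(b)\le3(\tau\|b\|_1)^{2/3}. \tag{3}$$

*(d) For some $\lambda>0$, $\hat\Omega$ is a nonnegative multiple of $b_\lambda b_\lambda'$, where $b_\lambda$ minimizes the LASSO criterion $\frac12\|X-Rb\|^2+\lambda\|b\|_1$.*

The number of nonzero rows of $\hat\Phi$ is thus the number of selected knots, and should not be read as a rank. The slope of the bounds in (3) decreases with $\|b\|_1$. This is why a rougher field receives a smaller LASSO threshold without any change in $\tau$.

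## 3 Main Result

Assumptions (A1)–(A3) are listed in Appendix A. None of them concerns the eigenvalues of $R'R$.

**Theorem 2 (Oracle inequality).** *Under (A1) there are constants $\tau^*$ and $C$, depending only on $d,K,\sigma_0,\sigma_1$, such that for all sites, all $J$, all $\tau\ge\tau^*\sqrt n$ and every process $Y$,*
$$E\big[\|\hat Y-Y\|_n^2\mid Y\big]\le\inf_{b\in\mathbb R^L}\left\{3\|Y-Rb\|_n^2+\frac{7\sigma_1^2(\tau\|b\|_1)^{2/3}}{n}\right\}+\frac Cn .$$

We first apply this to the spatial random effects model. Let $\mathcal C_\nu(\kappa)$ be the class of fields $Y=\sum_{k,j}\alpha_{kj}R_{kj}$ whose coefficients are centered and jointly Gaussian, with
$$\operatorname{sd}(\alpha_{kj})\le\kappa2^{-k\nu}\quad\text{if }0<\nu<d,\qquad\qquad\sum_{k,j}\operatorname{sd}(\alpha_{kj})\le\kappa\quad\text{if }\nu=d .$$
The correlations are arbitrary. For $\nu=d$ the condition says that the true Cholesky factor has group LASSO norm at most $\kappa$. Put
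$$\rho_n=\kappa^{2d/(2\nu+d)}\,n^{-2\nu/(2\nu+d)} .$$
Let $Y^{\rm BLUP}$ be the predictor that uses the true covariance and the true $\sigma$. By the *lattice* we mean the centers of $n$ congruent cubes that partition $\mathcal S$.

**Theorem 3 (Optimal rate and optimal regularization).** *Assume (A1) and (A2), and fix $0<\nu\le d$ and $\kappa>0$. Suprema are over $Y\in\mathcal C_\nu(\kappa)$.*

*(a) Let $\tau=t\sqrt n$ for a fixed $t\ge\tau^*$. For arbitrary sites, with $C$ independent of $\kappa$,*
$$\sup E\|\hat Y-Y\|_n^2\le C(\rho_n+n^{-1}). \tag{4}$$

*(b) On the lattice, $\sup E\|Y^{\rm BLUP}-Y\|_n^2\ge c\rho_n$ for large $n$. Hence no predictor has a better rate.*

*(c) On the lattice, if $\tau/\sqrt n\to\infty$ then $\rho_n^{-1}\sup E\|\hat Y-Y\|_n^2\to\infty$.*

*(d) There is $\tau_*>0$ such that, for distinct sites, $\tau\le\tau_*\sqrt n$ and large $n$, every $Y\in\mathcal C_\nu(\kappa)$ has $E\|\hat Y-Y\|_n^2\ge\sigma^2/4$.*

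*(e) On the lattice, with $\nu=d$, every nonrandom matrix $H$ has $\sup E\|HX-Y\|_n^2\ge cn^{-1/2}$.*

The same $\tau$ serves in (a) for all $\nu$ and $\kappa$. Part (e) shows that estimating the covariance is useful: the plug-in predictor attains $n^{-2/3}$ over $\mathcal C_d(\kappa)$, which kriging with a covariance chosen in advance cannot do.

Next we leave the random effects model. Let $M_\nu$ be the Matérn covariance with spectral density $(1+\|\xi\|^2)^{-\nu-d/2}$. Write $\Sigma_1\preceq\Sigma_2$ when $\Sigma_2-\Sigma_1$ is nonnegative definite. Let $\mathcal M_\nu(\kappa)$ be the class of centered measurable fields on $\mathbb R^d$ with covariance function $\Sigma\preceq\kappa^2M_\nu$. These fields need not be stationary or Gaussian.

**Theorem 4 (Comparison with the true BLUP).** *Assume (A1)–(A3), let $0<\nu<d$, and take $\tau$ as in Theorem 3(a). Then (4) holds over $\mathcal M_\nu(\kappa)$, for arbitrary sites. If also $\Sigma\succeq\kappa_0^2M_\nu$ for some $\kappa_0>0$, then on the lattice, for large $n$,*
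$$E\|\hat Y-Y\|_n^2\le C\,E\|Y^{\rm BLUP}-Y\|_n^2 .$$

Both conditions hold for a Matérn field of smoothness $\nu$ with any variance and range. The rate also holds at an unobserved site.

**Theorem 5 (Prediction at a new site).** *Let $s_0,s_1,\dots,s_n$ be independent draws from any distribution $\mu$ on $\mathcal S$, independent of $(Y,\epsilon)$. Choose $J$ from $s_1,\dots,s_n$ so that (A2) holds. Under the conditions for (4) in Theorem 3 or Theorem 4,*
$$E\min\{(\hat Y(s_0)-Y(s_0))^2,1\}\le C(\rho_n+n^{-1}),$$
*with $C$ independent of $\mu$.*

The entropy bound behind these results has a consequence for empirical processes. Let $N(\delta,\mathcal F,\cdot)$ be the least number of closed balls of radius $\delta$ that cover $\mathcal F$. Let $U_p$ be the unit ball of $B^{d/p}_{p,1}(\mathbb R^d)$, represented by continuous functions.

**Theorem 6 (Limiting Besov balls).** *For $d\ge1$ and $1\le p<\infty$,*
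$$\sup_\mu\log N(\delta,U_p,L_2(\mu))\asymp\delta^{-p}\qquad(\delta\to0),$$
*where $\mu$ ranges over all probability measures on $\mathbb R^d$. The class $U_p$ is $\mu$-Donsker for every $\mu$ if and only if $p<2$.*

### 3.1 Extension to the case $Z\beta\neq0$

Suppose $Y=Z\beta+\pi$, where $Z$ is a known $n\times q$ matrix. Replace $X$ by $X-Z\beta$ in (1) and minimize over $\beta$ as well. The predictor is $\hat Y=Z\hat\beta+R\hat b$, with $\hat b=\hat\Omega R'\hat\Xi^{-1}(X-Z\hat\beta)$.

**Theorem 7.** *Theorem 2 holds with $\|\pi-Rb\|_n^2$ in place of $\|Y-Rb\|_n^2$, and $C(1+q)/n$ in place of $C/n$. In particular, when $\pi$ satisfies the conditions for (4), the risk is at most $C\{\rho_n+(1+q)/n\}$.*

## 4 Algorithm

The risk bounds concern the global minimizer. For each $\varsigma$, the matrix $\Phi=0$ is a local minimizer whatever the data, because the penalty is of first order there and the likelihood changes only at second order. Local optimality is therefore not enough.

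Theorem 1(d) reduces the global problem to three scalar variables. For a LASSO solution $b_\lambda$ put
$$A_\lambda=X'Rb_\lambda,\qquad B_\lambda=\|Rb_\lambda\|^2,\qquad D_\lambda=\|b_\lambda\|_1 .$$
These numbers do not depend on which solution is chosen, and a piecewise linear solution path can be computed for any $R$ (Tibshirani, 2013).

**Algorithm 1.**

1. Compute the LASSO path $b_\lambda$, $\lambda>0$.
2. Minimize over $\lambda>0$, $x\ge0$ and $\varsigma\in[\sigma_0,\sigma_1]$ the function
$$n\log\varsigma^2+\frac{\|X\|^2}{\varsigma^2}-\frac{x^2A_\lambda^2}{\varsigma^2(\varsigma^2+x^2B_\lambda)}+\log\Big(1+\frac{x^2B_\lambda}{\varsigma^2}\Big)+\tau xD_\lambda .$$
3. Return $\varsigma$ and the matrix $\hat\Phi$ with first column $xb_\lambda$ and all other columns zero.

By the Sherman–Morrison formula, the function in step 2 is (1) at $\Phi\Phi'=x^2b_\lambda b_\lambda'$. The output is therefore a global minimizer. We make no claim about the number of pieces of the path.

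## 5 Discussion

The NLM procedure is an adaptive predictor, although it does not estimate the covariance. Its plug-in kriging variances should not be used. Since $\hat\Omega$ has rank at most one, their average over the sites is at most $\sigma_1^2/n$, while the actual error can be of the larger order $\rho_n$.

The results have three limitations. First, they cover smoothness up to $d$. In the plane this includes the common Matérn values $1/2$, $1$ and $3/2$. Second, Theorem 3 applies to the bisquare basis with aperture $1.5$, but Theorem 4 needs (A3), which we verify for the bisquare only when the aperture is large enough. Third, we determine the order of $\tau$ and not its best constant.

# Appendices

## A Assumptions

**(A1)** The kernel $K$ is Lipschitz, $0\le K\le1$, $K(x)=0$ for $\|x\|>a$, and $K\ge K_0>0$ on $[-\frac12,\frac12]^d$. Also $\sigma\in[\sigma_0,\sigma_1]$.

**(A2)** The distance between any two distinct sites exceeds $2a2^{-J}$.

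**(A3)** Every $f\in B^d_{1,1}(\mathbb R^d)$ satisfies $\|f\|_{\mathcal A}\le C\|f\|_{B^d_{1,1}}$, where
$$\|f\|_{\mathcal A}=\inf\Big\{\sum_{k,j}|b_{kj}|:\ f=\sum_{k\ge0,\,j}b_{kj}R_{kj}\text{ on }\mathcal S\Big\}.$$

**Remark 1.** The bisquare kernel and the Wendland kernel $(1-\|x\|/a)_+^4(1+4\|x\|/a)$ satisfy (A1) for every $a>\sqrt d/2$.

**Remark 2.** Assumption (A2) is a choice of $J$ and does not restrict the sites. On the lattice, the smallest admissible $J$ gives $L\asymp n$. In general $R$ has $O(n(J+1))$ nonzero entries.

**Remark 3.** The two kernels of Remark 1 have second derivatives of bounded variation, so they belong to $B^d_{1,1}$ for $d\le2$. By Lemma 7 they then satisfy (A3) for all large $a$. In the plane the biquadratic B-spline also satisfies (A3), by the B-spline characterization of Besov spaces of DeVore and Popov (1988).

## B Proofs of theorems and lemmas

Besides Dudley's entropy bound and Gaussian concentration, we use two standard results.

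**Convex hulls** (Ball and Pajor, 1990; van der Vaart and Wellner, 1996, Theorem 2.6.9). Let $\mu$ be a probability measure. Let $T$ be a class of measurable functions bounded by one, with $N(\delta,T,L_2(\mu))\le C\delta^{-2}$ for $0<\delta<1$. Then $\log N(\delta,\overline{\operatorname{conv}}\,T,L_2(\mu))\le C'/\delta$, where $C'$ depends only on $C$.

**Wavelets** (Meyer, 1992). Fix a compactly supported orthonormal wavelet system of class $C^{d+1}$, with scaling function $\psi^0$ and wavelets $\psi^e$, $1\le e<2^d$. The wavelets are orthogonal to polynomials of degree at most $d$. Put $\psi^e_{kj}=\psi^e(2^k\cdot-j)$ for $k\ge0$, using $e=0$ only when $k=0$, and put $c^e_{kj}(f)=2^{kd}\int f\psi^e_{kj}$. Let $c_k(f)$ collect the coefficients of level $k$. For $1\le p<\infty$,
$$\|f\|_{B^{d/p}_{p,1}}\asymp\sum_{k\ge0}\|c_k(f)\|_{\ell_p}, \tag{5}$$
and for such $f$ the series $\sum c^e_{kj}(f)\psi^e_{kj}$ converges uniformly to $f$.

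A dyadic cube of level $k\ge0$ is a set $2^{-k}(j+[0,1)^d)$. Given a probability measure $\mu$, call a family of dyadic cubes *$\eta$-separated* if $\mu(D)>\eta$ for every member, and $\mu(D\setminus D')>\eta$ whenever $D'\subsetneq D$ are both members.

**Lemma 1.** *An $\eta$-separated family has at most $2/\eta$ members.*

*Proof.* It suffices to treat finite families. Inclusion makes the family a forest. From each member with at most one child in this forest, remove that child if there is one. The remaining sets are disjoint and each has mass above $\eta$, so there are at most $1/\eta$ such members. They include all the leaves, and the members with two or more children are no more numerous than the leaves. □

Call $\mathcal G=\bigcup_{k\ge0}\mathcal G_k$ a *multi-resolution family* with constant $A\ge1$ if the following hold.

- Each $g\in\mathcal G_k$ is bounded by $A$ and has Lipschitz constant at most $A2^k$.
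- For each $g\in\mathcal G_k$, the set $\{g\ne0\}$ meets at most $A$ cubes of level $k$.
- Each cube of level $k$ meets $\{g\neq0\}$ for at most $A$ members $g$ of $\mathcal G_k$.

Both $\{R_{kj}\}$ and $\{\psi^e_{kj}\}$ are such families.

**Lemma 2 (Entropy for arbitrary sites).** *Let $\mathcal G$ be a multi-resolution family, and let $\mathcal H$ be the set of series $\sum b_gg$ with $\sum|b_g|\le1$. There is $C_0=C_0(A,d)$ such that for every probability measure $\mu$ on $\mathbb R^d$ and every $\delta>0$,*
$$\log N(\delta,\mathcal H,L_2(\mu))\le C_0/\delta .$$

*Proof.* For each dyadic cube $D$, choose among its $2^d$ dyadic children one of largest mass, and call it $D_1$. Iterating gives $D=D_0\supset D_1\supset D_2\supset\cdots$, whose closures shrink to a point $x_D$. Put
$$\operatorname{ex}(D)=\mu(D\setminus D_1),\qquad w(D)=\sum_{i\ge0}4^{-i}\operatorname{ex}(D_i).$$

Any dyadic $D'\subsetneq D$ lies in one child of $D$, so $\mu(D\setminus D')\ge\operatorname{ex}(D)$. Hence the cubes with $\operatorname{ex}(D)>\eta$ form an $\eta$-separated family. If $w(D)>\eta$, then $\operatorname{ex}(D_i)>2^{i-1}\eta$ for some $i$, since otherwise $w(D)\le\eta\sum_i2^{-i-1}=\eta$. The pair $(i,D_i)$ determines $D$. Lemma 1 therefore gives
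$$\#\{D:w(D)>\eta\}\le\sum_{i\ge0}\frac{2}{2^{i-1}\eta}=\frac8\eta . \tag{6}$$

For $g\in\mathcal G_k$ and $D$ of level $k$, let
$$h_{g,D}=\frac{(g-g(x_D))\mathbf 1_D}{2A}.$$
This function is bounded by one. A point of $D_i\setminus D_{i+1}$ is within $\sqrt d\,2^{-k-i}$ of $x_D$, and a point lying in every $D_i$ equals $x_D$. The Lipschitz bound gives $\int h_{g,D}^2\,d\mu\le d\,w(D)$. By (6), at most $8Ad/\delta^2$ of the functions $h_{g,D}$ have norm greater than $\delta$.

Next take a maximal $\delta^2$-separated family. It has at most $2/\delta^2$ members. By maximality, every $\mathbf 1_D$ is within $\delta$ of zero or of the indicator of a member. Thus $T=\{0\}\cup\{\pm\mathbf 1_D\}\cup\{\pm h_{g,D}\}$ satisfies
$$N(\delta,T,L_2(\mu))\le1+(4+16Ad)\delta^{-2}.$$
Each $g$ is a sum of at most $A$ terms $g(x_D)\mathbf 1_D+2Ah_{g,D}$, so $\mathcal H\subset3A^2\,\overline{\operatorname{conv}}\,T$. The convex hull theorem proves the claim for $\delta<3A^2$. For larger $\delta$, one ball suffices. □

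**Lemma 3 (Noise bound).** *Let $\zeta\sim N(0,\Gamma)$ in $\mathbb R^n$, with $\Gamma\preceq\gamma I$. Let $(\mathcal F_t)_{t\ge0}$ be increasing nonempty subsets of $\mathbb R^n$ with $\log N(\delta,\mathcal F_t,\|\cdot\|)\le t/\delta$ for all $\delta>0$. There are an absolute constant $C_1$ and a variable $W\ge0$, with $EW\le C_1\gamma$, such that*
$$2\langle\zeta,h\rangle\le\tfrac14\|h\|^2+C_1(\gamma t)^{2/3}+W\qquad\text{for all }t\ge0,\ h\in\mathcal F_t .$$

*Proof.* Dividing $\zeta$, $h$ and $t$ by $\sqrt\gamma$, we may take $\gamma=1$. For $i\ge0$ let $\mathcal N_i$ be a $2^i$-net of $\mathcal F_{8^i}$ with $\log|\mathcal N_i|\le4^i$. Define
$$U_i=\max_{g\in\mathcal N_i}\{2\langle\zeta,g\rangle-\tfrac18\|g\|^2\},$$
$$V_i=\sup\{\langle\zeta,h-g\rangle:\ h\in\mathcal F_{8^i},\ g\in\mathcal N_i,\ \|h-g\|\le2^i\}.$$
The Gaussian moment generating function gives $Ee^{U_i/16}\le|\mathcal N_i|$. Hence $E(U_i-32\cdot4^i)_+\le16e^{-4^i}$.

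The set of differences in $V_i$ has radius at most $2^i$, and entropy at most $2\cdot8^i/\delta$ for $\delta\le2^i$. Dudley's bound gives
$$EV_i\le C\int_0^{2^i}(8^i/\delta)^{1/2}d\delta=C'4^i .$$
By concentration, for $x\ge0$,
$$P\{V_i>(C'+1)4^i+x\}\le\exp\{-(4^i+x)^2/(2\cdot4^i)\}\le e^{-4^i/2-x}.$$
Therefore
$$W_0=\sum_{i\ge0}\big\{(U_i-32\cdot4^i)_++2(V_i-(C'+1)4^i)_+\big\}$$
has expectation bounded by an absolute constant.

Given $h\in\mathcal F_t$, take the least $i\ge0$ with $8^i\ge t$, and take $g\in\mathcal N_i$ within $2^i$ of $h$. Then $\|g\|^2\le2\|h\|^2+2\cdot4^i$, so
$$2\langle\zeta,h\rangle\le U_i+\tfrac18\|g\|^2+2V_i\le\tfrac14\|h\|^2+C4^i+W_0 .$$
Since $4^i\le1+4t^{2/3}$, we may take $W=W_0+C$. □

**Lemma 4 (Basic inequality).** *Assume (A1). Let $X=y+\zeta$, with $y$ fixed and $\zeta$ as in Lemma 3, and let $Z$ have $q\ge0$ columns. Let $(\hat\beta,\hat b)$ minimize*
$$\|X-Z\beta-Rb\|^2+\varsigma^2P_\varsigma(b),$$
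*where $\varsigma\in[\sigma_0,\sigma_1]$ may be random and (3) holds. There is $C_2=C_2(d,K,\sigma_0)$ such that, if $\tau\ge C_2\gamma\sqrt n$, then for all $(\beta,b)$,*
$$\|Z\hat\beta+R\hat b-y\|^2+\sigma_0^2(\tau\|\hat b\|_1)^{2/3}\le3\|Z\beta+Rb-y\|^2+7\sigma_1^2(\tau\|b\|_1)^{2/3}+W', \tag{7}$$
*where $W'$ does not depend on $(y,\beta,b)$ and $EW'\le C\gamma(1+q)$.*

*Proof.* Let $\Pi$ be the orthogonal projection on the column space of $Z$. Apply Lemma 2 to the empirical measure of the sites. Since $I-\Pi$ is a contraction, the sets
$$\mathcal F_t=\{(I-\Pi)Rb:\ C_0\sqrt n\|b\|_1\le t\}$$
satisfy the hypothesis of Lemma 3.

Write $f=Z\beta+Rb$, $\hat f=Z\hat\beta+R\hat b$, $h=\hat f-f$ and $\operatorname{pen}(b)=\varsigma^2(\tau\|b\|_1)^{2/3}$. We have $2\langle\zeta,\Pi h\rangle\le\frac14\|\Pi h\|^2+4\|\Pi\zeta\|^2$, and Lemma 3 applies to $(I-\Pi)h=(I-\Pi)R(\hat b-b)$. Choose $C_2$ so that $C_1(C_0/C_2)^{2/3}\le\sigma_0^2/2$. Subadditivity of $x^{2/3}$ then gives
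$$2\langle\zeta,h\rangle\le\tfrac14\|h\|^2+\tfrac12\operatorname{pen}(\hat b)+\tfrac12\operatorname{pen}(b)+W+4\|\Pi\zeta\|^2 .$$
Minimality and (3) give
$$\|\hat f-y\|^2+\operatorname{pen}(\hat b)\le\|f-y\|^2+3\operatorname{pen}(b)+2\langle\zeta,h\rangle .$$
Combine these with $\frac14\|h\|^2\le\frac12\|\hat f-y\|^2+\frac12\|f-y\|^2$. This proves (7) with $W'=2W+8\|\Pi\zeta\|^2$. □

**Lemma 5 (Approximation).** *Assume (A1) and (A2). Let $Y\in\mathcal C_\nu(\kappa)$, or assume (A3) and let $Y\in\mathcal M_\nu(\kappa)$ with $\nu<d$. Then for arbitrary sites, with $C$ independent of $\kappa$,*
$$E\inf_b\big\{\|Y-Rb\|_n^2+(\|b\|_1/n)^{2/3}\big\}\le C\rho_n .$$

*Proof.* By (A2), a basis function of resolution $k\ge J$ is nonzero at no more than one distinct site. At each site, some function of resolution $J$ is at least $K_0$. Thus, on the sites, each $R_{kj}$ with $k>J$ equals a column of $R$ times a number in $[0,1/K_0]$. It follows that any $f$ with $\|f\|_{\mathcal A}<\infty$ equals $Rb$ on the sites, for some $b$ with $\|b\|_1\le2\|f\|_{\mathcal A}/K_0$. It remains to find a random $f$ with
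$$\sup_{s\in\mathcal S}E(Y(s)-f(s))^2+(E\|f\|_{\mathcal A}/n)^{2/3}\le C\rho_n . \tag{8}$$

For $Y\in\mathcal C_d(\kappa)$, take $f=Y$.

For $Y\in\mathcal C_\nu(\kappa)$ with $\nu<d$, let $Y_m$ be the sum over $k\le m$. At resolution $k$, at most $C$ basis functions are nonzero at a given point, and at most $C2^{kd}$ are nonzero somewhere on $\mathcal S$. By Minkowski's inequality, whatever the correlations,
$$\sup_{s\in\mathcal S}E(Y(s)-Y_m(s))^2\le C\kappa^24^{-m\nu},\qquad E\|Y_m\|_{\mathcal A}\le C\kappa2^{m(d-\nu)}. \tag{9}$$
If $n\kappa^2\ge1$, choose $m$ with $2^m\le(n\kappa^2)^{1/(2\nu+d)}<2^{m+1}$. Then $f=Y_m$ satisfies (8). If $n\kappa^2<1$, take $f=0$, since $EY(s)^2\le C\kappa^2\le C\rho_n$.

Now let $Y\in\mathcal M_\nu(\kappa)$. This field is mean square continuous. The wavelet projection kernel of level $m$ integrates to one, is bounded by $C2^{md}$, and vanishes at distances above $C2^{-m}$. Hence the wavelet series of $Y$ converges to $Y(s)$ in mean square at every $s$. The scaling coefficients have variance at most $C\kappa^2$. For $e\ne0$,
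$$E\,c^e_{kj}(Y)^2\le C\kappa^2\int|\hat\psi^e(2^{-k}\xi)|^2\|\xi\|^{-2\nu-d}d\xi\le C\kappa^24^{-k\nu}.$$
The integral is finite because $\hat\psi^e$ is bounded, $\hat\psi^e(\xi)=O(\|\xi\|^d)$ at zero, and $0<\nu<d$. By (A3) and (5), $\|\psi^e_{kj}\|_{\mathcal A}\le C$. So (9) holds for the partial sums of the wavelet series, and we conclude as before. □

If $Y$ has covariance matrix $\Sigma$ with eigenvalues $\lambda_i$, the risk of the BLUP is
$$\mathcal B(\Sigma)=\min_HE\|HX-Y\|_n^2=\frac1n\sum_i\frac{\sigma^2\lambda_i}{\sigma^2+\lambda_i}.$$
This is increasing for the order $\preceq$.

Let $I_k$ be the set of $j\in\{0,\dots,2^k-1\}^d$ whose coordinates are all multiples of a fixed integer greater than $2a$. With independent standard normal $\xi_j$, define
$$Y_{k,\delta}=\delta\sum_{j\in I_k}\xi_jR_{kj},$$
and let $\Sigma_{k,\delta}$ be its covariance matrix.

**Lemma 6 (Test fields).** *Assume (A1). On the lattice, if $2^{kd}\le n$, then $|I_k|\asymp2^{kd}$ and*
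$$\Sigma_{k,\delta}\preceq C\delta^2n2^{-kd}I,\qquad E\|Y_{k,\delta}\|_n^2\asymp\delta^2,\qquad\mathcal B(\Sigma_{k,\delta})\asymp\min(\delta^2,2^{kd}/n).$$
*If $\delta=\kappa2^{-k\nu}$ and $0<\nu\le d$, then $Y_{k,\delta}\in\mathcal C_\nu(\kappa)$.*

*Proof.* The functions $R_{kj}$, $j\in I_k$, have disjoint supports. A dyadic cube of level $k$ in $\mathcal S$ contains at least $2^{-d}n2^{-kd}$ sites, and a support contains at most $(2a+1)^dn2^{-kd}$. So $\|R_{kj}\|^2\asymp n2^{-kd}$, and $\Sigma_{k,\delta}$ has $|I_k|\asymp2^{kd}$ nonzero eigenvalues, each of order $\delta^2n2^{-kd}$. This gives the displayed relations. Membership in $\mathcal C_\nu(\kappa)$ is immediate for $\nu<d$, and follows from $|I_k|\le2^{kd}$ for $\nu=d$. □

The next proof uses the small perturbation method for constructing frames (see Kyriazis and Petrushev, 2002).

**Lemma 7 (Large apertures).** *Let $K_1\in B^d_{1,1}(\mathbb R^d)$ be continuous, nonnegative, nonzero and supported in the unit ball. Then $K=K_1(\cdot/a)$ satisfies (A3) for all large $a$.*

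*Proof.* Use the equivalent norm
$$\|f\|_B=\|f\|_{L_1}+\int_0^\infty t^{-d-1}\sup_{\|y\|\le t}\|\Delta_y^{d+1}f\|_{L_1}\,dt ,$$
where $\Delta_y$ is the difference operator. Translations are isometric and strongly continuous in this norm, and $\|f(\cdot/h)\|_B\le\|f\|_B$ for $h\le1$. By (5), $\sum|c^e_{kj}(f)|\le C_B\|f\|_B$ for some $C_B$.

Let $h_0\le1\le a$, and choose $k\ge0$ with $h=a2^{-k}\in(h_0/2,h_0]$. Put $G=h^{-d}K_1(\cdot/h)/\int K_1$ and
$$u^e=\sum_D\Big(\int_D\psi^e\Big)G(\cdot-z_D),$$
where $D$ runs over the cubes of level $k$ and $z_D$ is the center of $D$. This is a finite combination of the $R_{kj}$. Comparing both $\psi^e$ and $u^e$ with $\psi^e*G$ gives
$$\|\psi^e-u^e\|_B\le\sup_{\|y\|\le h_0}\|\psi^e(\cdot-y)-\psi^e\|_B+Ch_0^{-d}\sup_{\|z\|\le\sqrt d/a}\|K_1(\cdot-z)-K_1\|_B .$$
Choose $h_0$ small and then $a$ large, so that the right side is at most $1/(2C_B)$ for every $e$.

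Define $Tf=\sum c^e_{lj}(f)\,u^e(2^l\cdot-j)$. Then $\|f-Tf\|_B\le\frac12\|f\|_B$. Since $R_{ki}(2^l\cdot-j)=R_{k+l,\,2^kj+i}$, we also have $\|Tf\|_{\mathcal A}\le C\|f\|_B$. The series $f=\sum_{i\ge0}T(I-T)^if$ converges in $\|\cdot\|_B$, hence uniformly. It gives $\|f\|_{\mathcal A}\le2C\|f\|_B$. □

**PROOF OF THEOREM 1.** (a) Let $(\Phi,\varsigma)$ be a local minimizer. Put $w=\Phi'R'\Xi^{-1}X$, and let $\Pi$ be the orthogonal projection on the span of $w$. For $0\le t<1$, let $T_t$ be the lower Cholesky factor of $I-t(I-\Pi)$. Then $\Phi T_t$ is lower triangular and tends to $\Phi$ as $t\to0$. The corresponding covariance is
$$\Xi_t=\Xi-tR\Phi(I-\Pi)\Phi'R' .$$
Since $(I-\Pi)w=0$, we have $\Xi_t\Xi^{-1}X=X$. So the first term of (1) does not change with $t$. The determinant does not increase, because $\Xi_t\preceq\Xi$. Row $l$ of $\Phi T_t$ has squared length $\|\varphi_l\|^2-t\|(I-\Pi)\varphi_l\|^2$. Local minimality therefore forces $\Phi=\Phi\Pi$, which has rank at most one.

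(b) The criterion depends on $\Phi$ only through $\Phi\Phi'$. Every $vv'$ is admissible, by taking $v$ as the first column. By the Sherman–Morrison formula, the criterion at $(vv',\hat\sigma)$ equals $n\log\hat\sigma^2+\min_{u\in\mathbb R}F(v,u)$, where
$$F(v,u)=\frac{\|X-uRv\|^2}{\hat\sigma^2}+u^2+\log\Big(1+\frac{\|Rv\|^2}{\hat\sigma^2}\Big)+\tau\|v\|_1 .$$
The minimum is attained at $u=v'R'\Xi^{-1}X$.

By (a), $\hat\Omega=\hat v\hat v'$. Choose the sign of $\hat v$ so that the corresponding $\hat u$ is nonnegative. Then $(\hat v,\hat u)$ minimizes $F$, and $\hat b=\hat u\hat v$. If $\hat u=0$, minimality forces $\hat v=0$. Put $G(b)=\|X-Rb\|^2/\hat\sigma^2+P_{\hat\sigma}(b)$. In either case, for every $b$,
$$G(\hat b)\le F(\hat v,\hat u)\le\inf_{u>0}F(b/u,u)=G(b).$$

(c) For $x\ge0$ we have $\inf_{u>0}(u^2+x/u)=3(x/2)^{2/3}\ge x^{2/3}$. Dropping the logarithm in (2) gives the lower bound. Since $\log(1+x^2)\le x$ and $\|Rb\|\le\sqrt n\|b\|_1$, the logarithm is at most $\tau\|b\|_1/u$. This gives the upper bound.

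(d) We may assume $\hat v\ne0$, so that $\hat u>0$. The first order condition for $F$ in $v$ reads $R'(X-\theta R\hat v)=\lambda z$, where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat v$ and
$$\theta=\hat u+\frac{\hat\sigma^2}{\hat u(\hat\sigma^2+\|R\hat v\|^2)},\qquad\lambda=\frac{\tau\hat\sigma^2}{2\hat u}.$$
Since $\theta>0$, this is the LASSO optimality condition at $\theta\hat v$. □

**PROOF OF THEOREM 2.** Put $\tau^*=\max(1/\sigma_0,C_2\sigma_1^2)$. Condition on $Y$. By Theorem 1(b,c), Lemma 4 applies with $y=Y$, $\zeta=\epsilon$, $\gamma=\sigma_1^2$ and $q=0$. Divide (7) by $n$ and take expectations. □

**PROOF OF THEOREM 3.** (a) Combine Theorem 2 and Lemma 5.

(b) Choose integers $k_n$ with $2^{k_n}\asymp(n\kappa^2)^{1/(2\nu+d)}$. Apply Lemma 6 with $k=k_n$ and $\delta=\kappa2^{-k\nu}$. Both $\delta^2$ and $2^{kd}/n$ are of order $\rho_n$. For a Gaussian field the BLUP is the conditional mean, so the bound applies to every predictor.

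(c) Fix an integer $\ell\ge1$. Take $Y=Y_{k,\delta}$ with $k=k_n-\ell$ and $\delta=\kappa2^{-k\nu}$. By Lemma 6, $\operatorname{Cov}(X)\preceq\gamma_\ell I$ for some $\gamma_\ell$ independent of $n$. We can therefore regard all of $X$ as noise. For large $n$, Lemma 4 applies with $y=0$, $\zeta=X$ and $b=0$, and gives $E\|\hat Y\|_n^2\le C\gamma_\ell/n$. Hence
$$E\|\hat Y-Y\|_n^2\ge\tfrac12E\|Y\|_n^2-E\|\hat Y\|_n^2\ge c4^{\ell\nu}\rho_n-C\gamma_\ell/n ,$$
with $c$ independent of $\ell$. Since $n\rho_n\to\infty$, the lower limit of the ratio in (c) is at least $c4^{\ell\nu}$. Now let $\ell\to\infty$.

(d) By (A2), each coordinate vector of $\mathbb R^n$ is a column of $R$ times a number at most $1/K_0$. So $X=Rb$ for some $b$ with $\|b\|_1\le n\|X\|_n/K_0$. Suppose $\tau\le\theta^3\sqrt n$. Use this $b$ in Theorem 1(b), with $u=\theta\sqrt n$ in (2) and $\log(1+x)\le x$. We obtain
$$\|X-\hat Y\|_n^2\le\sigma_1^2\theta^2\Big(1+\frac{\|X\|_n}{K_0}\Big)+\frac{\|X\|_n^2}{n\theta^2}.$$
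Over $\mathcal C_\nu(\kappa)$, $E\|X\|_n^2$ is bounded. For a small fixed $\theta$ and large $n$, the right side thus has expectation at most $\sigma^2/4$. Since $E\|X-Y\|_n^2=\sigma^2$, Minkowski's inequality gives $E\|\hat Y-Y\|_n^2\ge\sigma^2/4$. Take $\tau_*=\theta^3$.

(e) Choose $k$ with $2^{kd}\le\sqrt n<2^{(k+1)d}$. Each field $\kappa\xi_jR_{kj}$, $j\in I_k$, belongs to $\mathcal C_d(\kappa)$. The average of their covariance matrices is $\Sigma_{k,\delta}$, with $\delta^2=\kappa^2/|I_k|$. The risk of $HX$ is affine in the covariance. Its average over these fields is therefore at least $\mathcal B(\Sigma_{k,\delta})\asymp n^{-1/2}$. □

**PROOF OF THEOREM 4.** The first assertion follows from Theorem 2 and Lemma 5. For the second it suffices to show $\mathcal B(\kappa_0^2M_\nu)\ge c\rho_n$.

Form the test fields of Lemma 6 from an auxiliary $C^\infty$ kernel satisfying (A1), with basis functions $\tilde R_{kj}$. For $f=\sum_{j\in I_k}x_j\tilde R_{kj}$, the supports are disjoint, so the Sobolev norms satisfy $\|f\|_{H^m}^2\le C2^{k(2m-d)}\|x\|^2$ for each integer $m\ge0$. By interpolation,
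$$\|f\|_{H^{\nu+d/2}}^2\le C4^{k\nu}\|x\|^2 .$$
For $w\in\mathbb R^n$, Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big(\sum_iw_if(s_i)\Big)^2\le C\|f\|_{H^{\nu+d/2}}^2\;w'M_\nu w .$$
Maximizing over unit vectors $x$ gives $\sum_{j\in I_k}(w'\tilde R_{kj})^2\le C4^{k\nu}w'M_\nu w$. Thus $\kappa_0^2M_\nu\succeq\Sigma_{k,\delta}$ with $\delta=c2^{-k\nu}$. Take $2^k\asymp n^{1/(2\nu+d)}$ and use Lemma 6. □

**PROOF OF THEOREM 5.** Condition on $Y$. For a finitely supported sequence $b=(b_{kj})$, with no restriction on the resolutions, put
$$\ell_b=\min\Big\{\Big(\sum b_{kj}R_{kj}-Y\Big)^2,1\Big\},\qquad r(b)=C_3(\sqrt n\|b\|_1)^{2/3}.$$
We use the offset symmetrization of Liang *et al.* (2015). For an independent copy $(s_i')$ of the sites,
$$\ell_b(s_i')-3\ell_b(s_i)=2\{\ell_b(s_i')-\ell_b(s_i)\}-\{\ell_b(s_i')+\ell_b(s_i)\}.$$
Apply Jensen's inequality, and exchange $s_i$ with $s_i'$ according to independent random signs $\omega_i$. This gives
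$$E\sup_b\Big\{n\!\int\!\ell_b\,d\mu-3\sum_i\ell_b(s_i)-2r(b)\Big\}\le2E\sup_b\Big\{2\sum_i\omega_i\ell_b(s_i)-\sum_i\ell_b(s_i)-r(b)\Big\}.$$
By Jensen's inequality again, the right side does not decrease if $\omega_i$ is replaced by $\sqrt{\pi/2}\,|\xi_i|\omega_i$, with independent standard normal $\xi_i$. These new variables are independent $N(0,\pi/2)$.

The map $x\mapsto\min\{(x-y)^2,1\}$ is 2-Lipschitz. By Lemma 2, the sets
$$\mathcal F_t=\{(\ell_b(s_i))_{i\le n}:\ 2C_0\sqrt n\|b\|_1\le t\}$$
satisfy the hypothesis of Lemma 3. Since $\ell_b\ge\ell_b^2$, the right side is bounded by a constant once $C_3$ is large enough. Taking $b=\hat b$ and averaging over $Y$,
$$E\ell_{\hat b}(s_0)\le3E\|\hat Y-Y\|_n^2+CE(\|\hat b\|_1/n)^{2/3}+C/n .$$
Both expectations on the right are at most $C(\rho_n+n^{-1})$, by (7) and Lemma 5 applied conditionally on the sites. □

**PROOF OF THEOREM 6.** Let $f\in U_p$ and $a_k=\|c_k(f)\|_{\ell_p}$. By (5), $\sum a_k\le C$. Let $f_1$ be the part of the wavelet series with $|c^e_{kj}(f)|>\delta a_k$. Boundedly many wavelets of each level are nonzero at any point, so $\|f-f_1\|_\infty\le C\delta$. The coefficients of $f_1$ have $\ell_1$ norm at most
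$$\sum_{k:\,a_k>0}a_k^p(\delta a_k)^{1-p}\le C\delta^{1-p}.$$
By Lemma 2, all such $f_1$ are covered by $\exp(C\delta^{-p})$ balls of radius $\delta$ in $L_2(\mu)$, for every $\mu$. This proves the upper bound.

The class $U_p$ is uniformly bounded. It is separable in the supremum norm, so the usual measurability conditions hold. For $p<2$,
$$\int_0^\infty\sup_\mu\sqrt{\log N(\delta,U_p,L_2(\mu))}\,d\delta<\infty .$$
A class with these properties is Donsker for every law (van der Vaart and Wellner, 1996, Theorem 2.5.2).

The converse is a standard packing argument. Let $\mu$ be uniform on $\mathcal S$. For large $k$, there are $m\asymp2^{kd}$ wavelets of level $k$ supported in $\mathcal S$. Their combinations with coefficients $\pm cm^{-1/p}$ lie in $U_p$ and have mean zero. By orthogonality and the Varshamov–Gilbert lemma, $e^{c'm}$ of them are at mutual $L_2(\mu)$ distance at least $c''m^{-1/p}$. The entropy is therefore at least $c\delta^{-p}$, both in $L_2(\mu)$ and in the metric of the $\mu$-Brownian bridge. A Donsker class must satisfy $\delta^2\log N(\delta)\to0$ in the latter metric, by Sudakov's theorem (Ledoux and Talagrand, 1991, Corollary 3.19). This fails for $p\ge2$. □

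**PROOF OF THEOREM 7.** Theorem 1(a), applied to $X-Z\hat\beta$, gives $\hat\Omega=\hat v\hat v'$. Repeat the proof of Theorem 1(b) with $X-Z\beta$ in place of $X$, and with $\beta$ as a further argument of $F$ and $G$. It shows that $(\hat\beta,\hat b)$ minimizes $\|X-Z\beta-Rb\|^2+\hat\sigma^2P_{\hat\sigma}(b)$. Apply Lemma 4 with $y=Y$ and the true $\beta$. The last assertion follows from Lemma 5 applied to $\pi$. □
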